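\documentclass[preprint,12pt,authoryear]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\Prob}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\ind}{\mathbf 1}

\begin{document}

\begin{frontmatter}

\title{An Elementary Proof of the Maximum Entropy Theorem for Sums of
Independent Ternary Random Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kova\v{c}evi\'c recently showed that the largest Shannon entropy of a sum of
\(n\) independent random variables with values in \(\{0,1,2\}\) is
\(\log_2\big(2^{H(B_n)}+2^{H(B_{n-1})}\big)\), where \(B_m\sim\Bin(m,1/2)\).
A short, self-contained proof of this theorem is given.
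The problem is reduced to Bernoulli sums by two operations: deleting one of the
three values of a summand, and merging two summands that each take two
consecutive values.
The proof involves neither zeros of polynomials nor ultra-log-concavity, and it
does not assume the Shepp--Olkin--Mateev theorem.
\end{abstract}

\begin{keyword}
Maximum entropy \sep ternary random variables \sep Bernoulli sums \sep
convex order \sep Shepp--Olkin theorem
\MSC[2020] 94A17 \sep 60E15 \sep 60G50
\end{keyword}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

On a finite set, entropy is largest for the uniform distribution.
Finding the maximum becomes harder when the distribution is required to be that
of a sum of independent terms, because such distributions do not form a convex
set.

Consider \(S_n=X_1+\cdots+X_n\), where the \(X_i\) are independent and have
values in \(\{0,1,\ldots,r\}\), and write \(B_m\) for a \(\Bin(m,1/2)\) random
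variable.
When \(r=1\), the maximum of \(H(S_n)\) is \(H(B_n)\), by the theorem of
\citet{shepp+olkin} and \citet{mateev}.
For general \(r\), \citet{kovacevic21} constructed summands with
\begin{equation}
\label{eq:conjecture}
H(S_n)=\log_2\big(2^{H(B_n)}+(r-1)\,2^{H(B_{n-1})}\big)
\end{equation}
and conjectured that this value cannot be exceeded.

The case \(r=2\) was settled in \citep{kovacevic26} by conditioning on the
parity of \(S_n\).
There the generating polynomials of the two conditional laws are shown to be
real-rooted by the Hermite--Biehler theorem, the laws are then ultra-log-concave
by Newton's inequalities, and their entropies are bounded by a theorem of
\citet{yu08}.
A somewhat shorter route is implicit in the work of \citet{broadie+petkova}.
They deduce, also from the Hermite--Biehler theorem, that the two conditional
laws are those of Bernoulli sums, so the Shepp--Olkin--Mateev theorem can be
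applied to them.
Both routes combine a theorem on the location of complex zeros with a separate
maximum entropy theorem.

This note gives a proof for \(r=2\) that quotes neither kind of result.
The starting point is that the conditional laws need not be identified at all.
By Gibbs' inequality it is enough to bound one expectation while another is held
fixed.
In such a problem a summand with three values can be replaced by one with two.
Moreover, two summands that each take two consecutive values add up to a single
ternary variable and a constant.
When neither operation is available, at most one summand has a random parity,
and conditioning on the parity of the sum visibly leaves a Bernoulli sum.

The parity decomposition, the extremal distribution and the last optimization
are taken from \citep{kovacevic21,kovacevic26}.
Reducing supports under linear constraints is a standard device
\citep{hoeffding55}, and so is passing from convex order to entropy by Gibbs'
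inequality (see, e.g., \citealp{yu10}).
What appears to be new is the merging operation and its use, together with
support reduction, in place of real-rootedness.

Section~\ref{sec:prelim} contains two classical facts about the binomial
distribution, with their proofs.
The reduction just described is carried out in Section~\ref{sec:parity}, and
the theorem is deduced in Section~\ref{sec:main}.
Section~\ref{sec:larger}, which is not needed for the proof, explains what goes
wrong for larger alphabets.

\section{Preliminaries}
\label{sec:prelim}

Logarithms are to base \(2\), \(q=1-p\), and \(h(p)=-p\log p-q\log q\).
Apart from the chain rule, the only property of entropy that we use is Gibbs'
inequality: \(H(Z)\leqslant-\E\log Q(Z)\) for every probability mass function
\(Q\) that is positive on the support of \(Z\).

A \emph{Bernoulli sum of order \(m\)} is a sum of \(m\) independent
\(\{0,1\}\)-valued random variables, some of which may be constant.
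We write \(B_{m,p}\) for a \(\Bin(m,p)\) variable, so that \(B_m=B_{m,1/2}\) and
\(B_0=0\).
Put \(\Delta\varphi(k)=\varphi(k+1)-\varphi(k)\).
A real function \(\varphi\) on \(\{0,\ldots,m\}\) is \emph{strictly convex} if
\(\Delta^2\varphi(k)>0\) for \(0\leqslant k\leqslant m-2\).
The example we need is \(\varphi_m(k)=-\log\binom mk\), for which
\begin{equation}
\label{eq:second-difference}
\Delta^2\varphi_m(k)
 =\log\Big(1+\frac1{k+1}\Big)+\log\Big(1+\frac1{m-1-k}\Big)>0 .
\end{equation}
It is related to the binomial entropy by
\begin{equation}
\label{eq:binomial-entropy}
H(B_{m,p})=m\,h(p)+\E\varphi_m(B_{m,p}) .
\end{equation}

The first lemma is due to \citet{hoeffding56}, and the second to
\citet{shepp+olkin} and \citet{mateev}.

\begin{lemma}
\label{lem:hoeffding}
If \(Y\) is a Bernoulli sum of order \(m\) with mean \(mp\), and \(\varphi\) is
strictly convex on \(\{0,\ldots,m\}\), then
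\(\E\varphi(Y)\leqslant\E\varphi(B_{m,p})\).
\end{lemma}

\begin{proof}
We may assume \(m\geqslant2\).
Regard \(\E\varphi(Y)\) as a function \(F(p_1,\ldots,p_m)\) of the Bernoulli
parameters; it is symmetric, and affine in each variable.
If \(L\) is the sum of the last \(m-2\) terms of \(Y\), then
\begin{equation}
\label{eq:two-coins}
F=\E\varphi(L)+(p_1+p_2)\,\E\Delta\varphi(L)+p_1p_2\,\E\Delta^2\varphi(L) .
\end{equation}
So replacing two unequal parameters by their average strictly increases \(F\).
On the compact set where \(\sum_i p_i=mp\), the maximum of \(F\) is therefore
attained at \((p,\ldots,p)\).
\end{proof}

\begin{lemma}
\label{lem:binomial}
\(H(B_{m,p})\leqslant H(B_m)\) for all \(m\geqslant0\) and \(p\in[0,1]\).
\end{lemma}

\begin{proof}
The left-hand side is continuous in \(p\) and symmetric about \(1/2\), so it
suffices to show that it is concave on \((0,1)\).
This is clear for \(m\leqslant1\).
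For \(m\geqslant2\) let \(L\sim\Bin(m-2,p)\).
By \eqref{eq:binomial-entropy} and \eqref{eq:two-coins}, followed by
\eqref{eq:second-difference} and \(\ln(1+x)\leqslant x\),
\begin{align*}
\frac{d^2}{dp^2}H(B_{m,p})
 &=m\,h''(p)+m(m-1)\,\E\Delta^2\varphi_m(L)\\
 &\leqslant\frac m{\ln2}
   \Big(-\frac1p-\frac1q+\E\frac{m-1}{L+1}+\E\frac{m-1}{m-1-L}\Big) .
\end{align*}
The first expectation equals \((m-1)\int_0^1(q+pt)^{m-2}\,dt\leqslant1/p\).
Since \(m-2-L\sim\Bin(m-2,q)\), the second is likewise at most \(1/q\).
\end{proof}

\section{Parity-conditioned laws}
\label{sec:parity}

Let \(n\geqslant1\), let \(X_1,\ldots,X_n\) be independent with values in
\(\{0,1,2\}\), and write their sum as
\begin{equation}
\label{eq:parity}
S_n=2K+J,\qquad J\in\{0,1\},\quad K\in\mathbb Z .
\end{equation}
On the event \(J=j\), the variable \(K\) lies in \(\{0,\ldots,n-j\}\).
We show that Lemma~\ref{lem:hoeffding} remains true for its conditional law.

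\begin{proposition}
\label{prop:main}
Let \(j\in\{0,1\}\) satisfy \(\Prob(J=j)>0\).
Put \(m=n-j\), and let \(p\in[0,1]\) satisfy \(\E[K\mid J=j]=mp\).
Then, for every strictly convex \(\varphi\) on \(\{0,\ldots,m\}\),
\[
\E[\varphi(K)\mid J=j]\leqslant\E\varphi(B_{m,p}) .
\]
\end{proposition}

\begin{proof}
Fix \(n,j,p,\varphi\), and put \(c=\E\varphi(B_{m,p})\).
A counterexample is an \(n\)-tuple of independent ternary variables for which
\begin{equation}
\label{eq:counterexample}
\E\big[(K-mp)\,\ind_{\{J=j\}}\big]=0
\qquad\text{and}\qquad
\E\big[(\varphi(K)-c)\,\ind_{\{J=j\}}\big]>0 .
\end{equation}
(The second condition forces \(\Prob(J=j)>0\).)
Suppose that counterexamples exist, and choose one for which the number \(N\) of
possible values of the vector \((X_1,\ldots,X_n)\) is smallest.
By independence, \(N\) is the product of the sizes of the supports.

\emph{Step 1: no summand takes three values.}
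Suppose that \(X_1\) does, and keep the laws of the other summands fixed.
Both expectations in \eqref{eq:counterexample} are linear functions of the
probability vector \(\pi\in\mathbb R^3\) of \(X_1\).
Two homogeneous linear equations in three unknowns have a nonzero solution, so
there is a direction \(v\neq0\) along which both the total mass of \(\pi\) and
the first expectation are constant.
After changing the sign of \(v\) if necessary, the second expectation does not
decrease along \(v\).
Move \(\pi\) in this direction until one of its entries reaches zero.
The result is a counterexample with smaller \(N\), which is impossible.

\emph{Step 2: at most one summand takes both even and odd values.}
Suppose that \(X_1\) and \(X_2\) both do.
By Step~1, each has support \(\{0,1\}\) or \(\{1,2\}\), so \(X_1+X_2\) has
support \(\{d,d+1,d+2\}\) for some \(d\in\{0,1,2\}\).
Replace the pair \((X_1,X_2)\) by
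\[
(d,\;X_1+X_2-d) .
\]
The summands are still independent and ternary, and \(S_n\) has not changed.
But the pair now has three possible values instead of four, again contradicting
the minimality of \(N\).

\emph{Step 3: what remains is a Bernoulli sum.}
By Step~2 we may assume that \(X_1,\ldots,X_{n-1}\) have constant parities.
The event \(J=j\) then merely prescribes the parity of \(X_n\).
Conditionally on it, the summands are thus still independent, and each either
is identically \(1\) or has values in \(\{0,2\}\).
The number of summands of the first kind is \(2s+j\) for some integer
\(s\geqslant0\).
Hence \(K\) is \(s\) plus the sum of the remaining \(m-2s\) variables
\(X_i/2\in\{0,1\}\).
Writing \(s\) as a sum of \(s\) ones and \(s\) zeros, we see that \(K\) is
conditionally a Bernoulli sum of order \(m\).
Its mean is \(mp\) by the first condition in \eqref{eq:counterexample}, so the
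second condition contradicts Lemma~\ref{lem:hoeffding}.
\end{proof}

\begin{corollary}
\label{cor:entropy}
If \(j\in\{0,1\}\) and \(\Prob(J=j)>0\), then
\(H(K\mid J=j)\leqslant H(B_{n-j})\).
\end{corollary}

\begin{proof}
Let \(m\) and \(p\) be as in Proposition~\ref{prop:main}.
If the mean \(mp\) is \(0\) or \(m\), then \(K\) is conditionally constant and
there is nothing to prove.
Otherwise, apply Gibbs' inequality with \(Q(k)=\binom mk p^kq^{m-k}\), then
Proposition~\ref{prop:main}, identity \eqref{eq:binomial-entropy} and
Lemma~\ref{lem:binomial}:
\begin{align*}
H(K\mid J=j)
 &\leqslant m\,h(p)+\E[\varphi_m(K)\mid J=j]\\
 &\leqslant m\,h(p)+\E\varphi_m(B_{m,p})
  =H(B_{m,p})\leqslant H(B_m) .\qedhere
\end{align*}
\end{proof}

\section{The maximum entropy theorem}
\label{sec:main}

\begin{theorem}[\citealp{kovacevic26}]
\label{thm:main}
Let \(n\geqslant1\) and
\(w_0=\big(1+2^{-H(B_n)+H(B_{n-1})}\big)^{-1}\).
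Every sum \(S_n\) of \(n\) independent \(\{0,1,2\}\)-valued random variables
\(X_1,\ldots,X_n\) satisfies
\begin{equation}
\label{eq:main}
\begin{aligned}
H(S_n)&\leqslant w_0H(B_n)+(1-w_0)H(B_{n-1})+h(w_0)\\
      &=\log\big(2^{H(B_n)}+2^{H(B_{n-1})}\big) .
\end{aligned}
\end{equation}
Equality holds when \(X_1,\ldots,X_{n-1}\) are uniform on \(\{0,2\}\) and
\(X_n\) takes the values \(0,1,2\) with probabilities
\(w_0/2,\ 1-w_0,\ w_0/2\).
\end{theorem}

\begin{proof}
Put \(w=\Prob(J=0)\).
The chain rule and Corollary~\ref{cor:entropy} give
\begin{equation}
\label{eq:chain}
H(S_n)=H(J)+H(K\mid J)\leqslant h(w)+wH(B_n)+(1-w)H(B_{n-1}) .
\end{equation}
The last expression is concave in \(w\), and its derivative
\(\log\frac{1-w}w+H(B_n)-H(B_{n-1})\) vanishes at \(w_0\).
Substituting \(w=w_0\) yields both forms of the bound in \eqref{eq:main}.

For the summands in the statement, \(J=1\) exactly when \(X_n=1\), so
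\(w=w_0\).
Given \(J=0\), the variable \(K\) is a sum of \(n\) independent fair bits, and
given \(J=1\) it is a sum of \(n-1\) of them.
Thus \eqref{eq:chain} holds with equality.
\end{proof}

\section{On larger alphabets}
\label{sec:larger}

Support reduction as in Step~1 works over any alphabet \(\{0,\ldots,r\}\).
It is Step~2 that needs \(r=2\).
For \(r=3\), two summands with support \(\{0,2\}\) both have a random residue
modulo \(3\), but their sum spans an interval of length \(4\) and cannot be
shifted back into the alphabet.

\citet{kovacevic26} showed that the conditional laws modulo \(r\) can fail to be
ultra-log-concave.
The next example shows that, at least for \(r=5\), even the entropy bound of
Corollary~\ref{cor:entropy} has no direct analogue.

\begin{example}
Take \(r=n=5\), with every \(X_i\) uniform on \(\{0,1,5\}\).
The sum \(S_5\) is divisible by \(5\) exactly when none or all of the summands
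equal \(1\).
Given this event, \(S_5/5\) has the law \((1,6,10,10,5,1)/33\) on
\(\{0,\ldots,5\}\).
Its entropy is \(2.209\ldots\), whereas \(H(B_5)=2.198\ldots\).
\end{example}

The example concerns a single residue class and does not disprove the
conjectured optimality of \eqref{eq:conjecture}.
It does show that a proof for all \(r\) cannot bound each class separately by
the entropy it has in the conjectured maximizer.

\end{document}
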